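# GROWTH TRANSFORMATIONS WITH THE SAME JACOBIAN

Claude

*Autonomous unpublished manuscript*

A row homogeneous polynomial with positive coefficients defines a growth transformation of an $n$-dimensional product of simplices. Passman proved that its Jacobian determinant is either identically zero or everywhere positive. In this paper it is asked whether, in the second case, the determinant determines the transformation. It is shown that, up to composition with affine maps, only finitely many such transformations can have proportional Jacobian determinants, whatever their degrees. There is just one if $n\le 2$, but for each $n\ge3$ there can be at least $(n-1)!$. Finiteness fails when row homogeneity is dropped.

## 1. Notation.

The variables $x_1,\dots,x_{n'}$ are divided into rows of length at least two, and $D$ is the set where all variables are positive and each row has sum 1. As in [13], we take $x_1,\dots,x_n$ to be independent. The dependent variable in the row of $x_i$ is written $x_{r(i)}$. The growth transformation $T_P$ of Baum and Eagon [1] sends $x$ to the point $y$ with

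$$y_i=\frac{x_i\,\partial P/\partial x_i}{\sum_j x_j\,\partial P/\partial x_j},\tag{1.1}$$

where $j$ runs over the row of $x_i$. Let $J_P$ be its $n\times n$ Jacobian matrix in the independent variables.

Call a polynomial $P$ *admissible* if it has positive coefficients, is homogeneous of degree $w_i>0$ in the row of $x_i$ for each $i$, and has $\det J_P\not\equiv0$. Then $\det J_P>0$ throughout $D$ [13, Theorem 6]. Call admissible polynomials $P$ and $Q$ *equivalent* if $T_Q=L\circ T_P$ for an invertible affine map $L$. Their row degrees need not agree. Equivalent polynomials have proportional Jacobian determinants, and our question is how far the converse holds. The answer is given by Theorems 10, 11 and 12.

Put $t_i=e^{u_i}=x_i/x_{r(i)}$ for $i\le n$, so that $u$ identifies $D$ with $\mathbb R^n$. Let $p(t)$ be obtained from $P$ by substituting $t_i$ for $x_i$ and 1 for each dependent variable. Similarly $q$ comes from $Q$. Write $\partial_i=\partial/\partial u_i$ and

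$$\nabla\phi=(\partial_i\phi),\qquad H(\phi)=[\partial_i\partial_j\phi],\qquad M(\phi)=\det H(\phi).$$

The matrix $[\partial x_i/\partial u_j]=[x_i(\delta_{ij}-\delta_{r(i)r(j)}x_j)]$ has determinant $x_1\cdots x_{n'}$. Hence

$$y_i=\frac{\partial_i\log p}{w_i},\qquad \det J_P=\frac{M(\log p)}{w_1\cdots w_n\;x_1\cdots x_{n'}}.\tag{1.2}$$

The function $M(\log p)$ occurs elsewhere. In statistics it is the generalized variance of the exponential family generated by the coefficients of $p$ (see [8]). Particular families, such as the Poisson–Gaussian [10] and the multinomial [7], are known to be characterized by their generalized variance. In geometry it is the volume density of a toric Kähler metric, and Di Scala and Sombra [5] study it in connection with the Einstein condition. Also, by Brenier's theorem [2], $M(\log p)$ determines $\nabla\log p$ once the image of that map is prescribed. Here the image is not prescribed, and Brenier's theorem gives a convex solution, up to a scalar factor, for every convex body. We know of no earlier result that limits the polynomial solutions for general $p$.

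For a nonzero Laurent polynomial $g\in\mathbb C[t_1^{\pm1},\dots,t_n^{\pm1}]$, let $\Delta(g)$ be its Newton polytope. Let $V(g)\subseteq\mathbb C^n$ be the span of the differences of its exponents. We have $\Delta(gh)=\Delta(g)+\Delta(h)$, and so $V(gh)=V(g)+V(h)$. Moreover, for $\zeta\in\mathbb C^n$,

$$\text{if } g \text{ divides } \zeta\cdot\nabla g, \text{ then } \zeta\cdot a=0 \text{ for all } a\in V(g).\tag{1.3}$$

Indeed the exponents of $\zeta\cdot\nabla g$ are among those of $g$, so the quotient must be constant.

A *prime* is an irreducible Laurent polynomial, taken up to units. A *potential* is a finite formal sum

$$\phi=\sum_g k_g\log g$$

over primes, with complex coefficients. Its *factors* are the primes with $k_g\neq0$, and $V(\phi)$ is the sum of their spaces $V(g)$. It is *positive* if all $k_g\ge0$. The choice of units changes $\phi$ by an affine function of $u$ and does not affect $H(\phi)$. Throughout, $l_g$ denotes the coefficients of a second potential $\psi$.

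Potentials are *equivalent* if $\nabla\psi-B\nabla\phi$ is constant for some constant invertible matrix $B$. By (1.2), $P$ and $Q$ are equivalent exactly when $\log p$ and $\log q$ are. (Here $B$ is automatically real, since both gradients are real and have open images.) If $\det J_Q$ is proportional to $\det J_P$, then $\phi=\log p$ and a suitable positive multiple $\psi$ of $\log q$ are positive potentials with

$$M(\phi)=M(\psi)\ne0.\tag{1.4}$$

LEMMA 1. *The vector $\nabla\psi-B\nabla\phi$ is constant if and only if $k_gBa=l_ga$ for every prime $g$ and every $a\in V(g)$.*

*Proof.* Choose each $g$ with nonzero constant term. Then $\nabla\log g$ takes its values in $V(g)$, so the condition is sufficient. Conversely, suppose that $\sum_g(l_gI-k_gB)\nabla g/g$ is constant. Clearing denominators shows that $g$ divides every entry of $(l_gI-k_gB)\nabla g$. Now apply (1.3) to the rows of this matrix.

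Thus an equivalence divides the factors of $p$ into groups whose spaces form a direct sum, and raises each group to its own power.

## 2. Leading terms.

Order $\mathbb Q^n$ by the value of $\nu\cdot a$, where the coordinates of $\nu\in\mathbb R^n$ are rationally independent. We use formal series $\sum c_at^a$ with well ordered support. The matrix $H$ of such a series is $\sum c_a\,aa^Tt^a$.

LEMMA 2. *Let $\sum c_at^a$ have coefficients in a field containing $\mathbb C$. Let $\pi:\mathbb C^n\to\mathbb C^d$ be linear, and suppose that the image of the support spans $\mathbb C^d$. For $i=1,\dots,d$, let $b_i$ be the least element of the support such that $\pi b_i$ is not in the span of $\pi b_1,\dots,\pi b_{i-1}$. Then $\det\sum c_a(\pi a)(\pi a)^Tt^a$ is nonzero, with lowest term*

$$\det(\pi b_1,\dots,\pi b_d)^2\,c_{b_1}\cdots c_{b_d}\,t^{b_1+\dots+b_d}.$$

*Proof.* By the Cauchy–Binet formula, the determinant is a sum of terms of this shape, one for each set $a_1<\dots<a_d$ in the support with independent images. One of $\pi a_1,\dots,\pi a_i$ lies outside the span of $\pi b_1,\dots,\pi b_{i-1}$, so $a_i\ge b_i$. Thus every set other than $\{b_1,\dots,b_d\}$ gives a higher term.

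A similar use of the Cauchy–Binet formula, for a single Laurent polynomial, appears in [5, §3].

Normalize each prime so that its lowest term is 1. Then

$$\log g=\sum_{a>0}c_{g,a}t^a,\qquad c_{g,a}=0\ \text{ unless }a\in V(g),\tag{2.1}$$

and so every potential has a series expansion.

LEMMA 3. *The support of the expansion of a potential $\phi$ spans $V(\phi)$. Hence $M(\phi)\ne0$ if and only if $V(\phi)=\mathbb C^n$.*

*Proof.* The support lies in $V(\phi)$ by (2.1). If $\zeta$ is orthogonal to the support, then $\sum k_g(\zeta\cdot\nabla g)/g=0$. Thus each factor $g$ divides $\zeta\cdot\nabla g$, and $\zeta$ is orthogonal to $V(\phi)$ by (1.3). The last statement follows from Lemma 2.

For $\phi=\log p$, this criterion is the result of Baum recorded in [13, §4]. We shall need it for complex coefficients.

## 3. Poles.

Let $g$ be a prime with $\dim V(g)=d$. A unimodular change of the variables $u$ leaves $M$ unchanged, so we may assume that $g$ involves only $t'=(t_1,\dots,t_d)$. Let $t''$ denote the remaining variables and $H''$ the Hessian in the corresponding $u_i$. Near a general point, the hypersurface $g=0$ is given by $s=0$, where

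$$s=u_d-\eta(u_1,\dots,u_{d-1}).$$

Write $\phi=k_g\log g+\phi^*$. Empty determinants are equal to 1.

LEMMA 4. *We have $\det H(\eta)\not\equiv0$, and on $s=0$*

$$s^{d+1}M(\phi)=(-k_g)^d\,\det H(\eta)\,\det H''(\phi^*).\tag{3.1}$$

*Proof.* Near a general point of the hypersurface,

$$H(\phi)=-k_gs^{-2}\,\nabla s\,\nabla s^T+k_gs^{-1}H(s)+H(\phi^*+k_g\log(g/s)),$$

and the last term is holomorphic. Express this bilinear form in the basis consisting of $e_i+(\partial_i\eta)e_d$ for $i<d$, together with $e_d,\dots,e_n$. The change of basis has determinant 1. The first term now contributes only the entry $-k_g/s^2$ in position $(d,d)$. The second contributes only the upper left block $-k_gH(\eta)/s$. Multiply the first $d-1$ rows by $s$ and row $d$ by $s^2$, and put $s=0$. The result is block triangular, and (3.1) follows because $g/s$ does not involve $t''$.

Now let $d\ge2$. The function $\tau=e^\eta$ is algebraic over $\mathbb C(t_1,\dots,t_{d-1})$. The field of complex series in these variables with well ordered support in $\mathbb Q^{d-1}$ is algebraically closed [11]. We may therefore regard $\tau$ as such a series. This respects the $\partial_i$, since derivations extend uniquely to algebraic extensions. Write $\tau=ct^a(1+\varepsilon)$, where $\varepsilon$ has positive exponents. Then $\nabla\eta=a+\nabla\log(1+\varepsilon)$.

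If $\det H(\eta)=0$, Lemma 2 gives a vector $\zeta\ne0$ orthogonal to the support of $\log(1+\varepsilon)$. Then $\zeta\cdot\nabla\eta=\zeta\cdot a$, so the constant vector $(\zeta,\zeta\cdot a)$ is tangent to $g=0$. This contradicts (1.3), because $V(g)=\mathbb C^d$. The lemma is proved.

The first assertion is the known fact that the logarithmic Gauss map of such a hypersurface is dominant. Taking $d=n$ in (3.1), we see that positive potentials satisfying (1.4) have

$$k_g=l_g\qquad\text{whenever } V(g)=\mathbb C^n.\tag{3.2}$$

Other factors need not be poles of $M(\phi)$ at all, and we next locate them. Given a prime $h\ne g$, write

$$h=\sum_\beta h_\beta(t')\,(t'')^\beta$$

in the coordinates above. Say that $g$ is *hidden in* $h$ if it divides some nonzero $h_\beta$. In that case $V(g)\subseteq V(h)$. The inclusion is strict, since otherwise the sum has one term and $g$ divides $h$. A prime hidden in $h$ divides the sum of a nonempty subset of the terms of $h$, so only finitely many primes are hidden in $h$.

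For a nonzero rational function $m$, let $\mathcal F(m)$ be the smallest set which contains the primes in the denominator of $m$, and which contains every prime hidden in one of its members. Since the dimension drops at each step, $\mathcal F(m)$ is finite.

LEMMA 5. *If $\phi$ is a positive potential and $M(\phi)=m\neq0$, then every factor of $\phi$ belongs to $\mathcal F(m)$.*

*Proof.* By descending induction on $\dim V(g)$, it suffices to show that a factor $g$ which is hidden in no other factor is a pole of $m$.

Let $z$ be a general point of $g=0$ in the space of the variables $t'$. For every other factor $h$, no nonzero $h_\beta$ vanishes at $z$. Hence $V(h(z,\cdot))$ is the projection of $V(h)$ to $\mathbb C^{n-d}$. Since the $k_h$ are positive, no cancellation occurs in $\sum_{h\ne g} k_h\log h(z,\cdot)$. The space of this potential is therefore the projection of $V(\phi)=\mathbb C^n$, which is all of $\mathbb C^{n-d}$. Lemma 3 now gives $\det H''(\phi^*)\not\equiv0$ on $g=0$, and Lemma 4 shows that $m$ has a pole there.

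COROLLARY 6. *Let $P$ be admissible and divide the rows into two groups. If $\det J_P$ is a function of the first group times a function of the second, then $P=P_1P_2$, where $P_i$ has positive coefficients and involves only the $i$th group.*

*Proof.* By (1.2), $m=M(\log p)$ is a product of two functions of separate variables, and specialization shows that both are rational. So each prime in its denominator involves only one group. The same then holds for all primes in $\mathcal F(m)$, and hence for all factors of $p$. Thus $p=p_1p_2$. No terms combine in this product, so both factors can be scaled to have positive coefficients.

THEOREM 7. *Let $P$ be admissible, and suppose that $V(g)=\mathbb C^n$ for every prime factor $g$ of $p$. This holds, for example, if $p$ is irreducible. If $Q$ is admissible and $\det J_Q$ is proportional to $\det J_P$, then $q$ is a unit times a positive power of $p$. In particular $Q$ is equivalent to $P$.*

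*Proof.* Take $\phi=\log p$ and $\psi=\lambda\log q$ as in (1.4). By (3.2), $l_g\ge k_g$ for all $g$. Up to translation we therefore have

$$\lambda\Delta(q)=\Delta(p)+\sum_g(l_g-k_g)\Delta(g).$$

The map $\nabla\log p$ is a diffeomorphism of $\mathbb R^n$ onto the interior of $\Delta(p)$, and likewise for $q$ [6, §4.2]. Integrating (1.4) over $\mathbb R^n$ shows that $\lambda\Delta(q)$ and $\Delta(p)$ have the same positive volume. No $\Delta(g)$ is a point, so $l_g=k_g$ for all $g$.

COROLLARY 8. *If $Q$ is admissible and $\det J_Q$ is constant, then $Q$ is a monomial times a product of powers of the row sums, and $T_Q$ is affine.*

*Proof.* Corollary 6 reduces this to a single row. Apply Theorem 7 with $P$ equal to the row sum, for which $T_P$ is the identity.

For a single row, this is in substance the characterization of the multinomial family in [7].

## 4. Finiteness.

Lemma 5 confines the solutions to a finite dimensional space. We must still show that they cannot vary continuously, except by equivalences.

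LEMMA 9. *Let $\mathcal F$ be a finite set of primes and $m$ a nonzero rational function. Let $\Gamma\subseteq\mathbb C^{\mathcal F}$ be an irreducible algebraic curve such that $M(\sum k_g\log g)=m$ for all $k\in\Gamma$. Then the potentials given by the points of $\Gamma$ are all equivalent.*

*Proof.* Regard the $k_g$ as elements of the function field of $\Gamma$, and omit those which are zero. Expand

$$\phi=\sum_gk_g\log g=\sum_ac_at^a,\qquad c_a=\sum_gk_gc_{g,a}.$$

Since $M(\phi)\ne0$, the support spans $\mathbb C^n$. Apply Lemma 2 with $\pi$ the identity. We obtain a basis $b_1,\dots,b_n$ such that, with $\gamma_i=c_{b_i}$,

$$\gamma_1\cdots\gamma_n\ \text{ is a nonzero constant.}\tag{4.1}$$

The $\gamma_i$ are regular on $\Gamma$, so they vanish nowhere on $\Gamma$. Let $I(g)$ be the smallest set of indices $i$ such that $V(g)$ lies in the span of the corresponding $b_i$. We will show that

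$$k_g/\gamma_i\ \text{ is constant whenever } i\in I(g).\tag{4.2}$$

Fix any point of the nonsingular projective model of $\Gamma$, with valuation $v$ and local parameter $z$. For each integer $j$ put

$$V_j=\sum_{v(k_g)\le j}V(g).$$

These spaces increase from $0$ to $\mathbb C^n$. Define the *level* $\ell(a)$ of a nonzero vector to be the least $j$ with $a\in V_j$, and set

$$E=\sum_j j\,\dim(V_j/V_{j-1}).$$

We first prove that $E=0$. Choose a basis $f_1,\dots,f_n$ of $\mathbb C^n$ containing a basis of each $V_j$, and write $H(\phi)=\sum h_{\alpha\beta}f_\alpha f_\beta^T$. Then $\det[h_{\alpha\beta}]$ is a nonzero constant multiple of $m$. By (2.1), a prime $g$ contributes to $h_{\alpha\beta}$ only if

$$v(k_g)\ge\max\{\ell(f_\alpha),\ell(f_\beta)\}.$$

Divide row $\alpha$ by $z^{\ell(f_\alpha)}$ and put $z=0$. The entries with $\ell(f_\beta)>\ell(f_\alpha)$ vanish, so the resulting matrix is block triangular.

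Let $\pi_j$ select the coordinates of level $j$. The diagonal block of level $j$ is $\pi_jH(\rho_j)\pi_j^T$, where

$$\rho_j=\sum_{v(k_g)=j}(z^{-j}k_g)\big|_{z=0}\,\log g.$$

All the displayed coefficients are nonzero, so $V(\rho_j)+V_{j-1}=V_j$. By Lemmas 2 and 3 each block is nonsingular. Thus $z^{-E}m$ has a finite nonzero limit at $z=0$. Since $m$ does not depend on $z$, we have $E=0$.

Next, (2.1) gives $v(\gamma_i)\ge\ell(b_i)$. At most $\dim V_j$ of the $b_i$ lie in $V_j$, so $\sum\ell(b_i)\ge E$, with equality only if every $V_j$ is spanned by the $b_i$ which it contains. By (4.1),

$$0=\sum_iv(\gamma_i)\ge\sum_i\ell(b_i)\ge E=0.$$

Hence $v(\gamma_i)=\ell(b_i)$ for all $i$, and $V_j$ is spanned by the $b_i$ of level at most $j$. Since $V(g)\subseteq V_{v(k_g)}$, it follows that $v(\gamma_i)\le v(k_g)$ for $i\in I(g)$.

The basis $b_1,\dots,b_n$ does not depend on the point chosen. So $k_g/\gamma_i$ has no pole on the projective curve, and (4.2) is proved.

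Finally let $k,l\in\Gamma$. Define an invertible matrix $B$ by $Bb_i=(\gamma_i(l)/\gamma_i(k))\,b_i$. By (4.2), $k_gBa=l_ga$ for all $a\in V(g)$. Lemma 1 completes the proof.

The triangular limit above is an algebraic analogue of the degeneration of Brenier's map to Knothe's map in [4].

THEOREM 10. *Let $P$ be admissible. The admissible polynomials $Q$, of arbitrary row degrees, for which $\det J_Q$ is proportional to $\det J_P$ fall into finitely many equivalence classes. The number of classes is bounded in terms of $n$ and the degree of $P$.*

*Proof.* Put $m=M(\log p)$ and $\mathcal F=\mathcal F(m)$. By (1.4) and Lemma 5, each such $Q$ gives a point of

$$S=\Big\{l\in\mathbb C^{\mathcal F}:\ M\Big(\sum l_g\log g\Big)=m\Big\}.$$

This set is defined by polynomial equations of degree at most $n$ in $l$. By Bézout's inequality [9], it has at most $n^{|\mathcal F|}$ irreducible components. Any two distinct points of an irreducible variety lie on an irreducible curve in it [12, §6]. So, by Lemma 9, polynomials whose points lie in the same component are equivalent.

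The primes in the denominator of $m$ divide $p$. Each later member of $\mathcal F$ divides a partial sum of an earlier one, and there are at most $n-1$ such steps. Thus $|\mathcal F|$ is bounded in terms of $n$ and the degree of $P$.

## 5. Two variables.

THEOREM 11. *Let $n\le2$. Admissible polynomials with proportional Jacobian determinants are equivalent.*

*Proof.* For $n=1$ this is contained in Theorem 7. Let $n=2$, take positive potentials satisfying (1.4), and suppose that $\delta=\phi-\psi\neq0$. By (3.2), each factor of $\delta$ has a one dimensional space, and so has the form $t^a-c$ with $a$ primitive. Let $g$ be such a factor, and choose coordinates so that $g=t_1-c$. For a prime $h\ne g$, let $\mu_h$ be the number of nonzero roots of $h(c,t_2)$, counted with multiplicity. If $V(h)=V(g)$, then $\mu_h=0$. We claim that

$$\mu_h>0\quad\text{for every factor } h \text{ of }\phi\text{ or }\psi\text{ with }V(h)\ne V(g).\tag{5.1}$$

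This is clear if $h$ is a binomial. So let $V(h)=\mathbb C^2$, in which case $k_h=l_h>0$. We have

$$0=M(\phi)-M(\psi)=\operatorname{tr}\big(\operatorname{adj}H(\phi)\cdot H(\delta)\big)-M(\delta).$$

At a general point of $h=0$, the matrix $H(\delta)$ is holomorphic, while $H(\phi)=-k_h\nabla h\,\nabla h^T/h^2+O(1/h)$. The double pole must vanish, which says that

$$\sum_{i,j}(\partial_i\partial_j\delta)\,du_i\,du_j=0\quad\text{along the curve } h=0.\tag{5.2}$$

Suppose that $\mu_h=0$. Then $h(c,t_2)$ is a nonzero monomial, so the highest or lowest coefficient of $h$ as a polynomial in $t_2$ vanishes at $c$. Hence the curve has a Puiseux branch

$$t_1=ce^s,\qquad t_2=Cs^\xi(1+\cdots),\qquad C\xi\ne0,\quad s\to0.$$

A factor $t^a-c'$ of $\delta$ contributes to (5.2) its coefficient in $\delta$ times

$$-\frac{c't^a}{(t^a-c')^2}\,(a\cdot du)^2.$$

For $g$ itself this is asymptotic to $-ds^2/s^2$. For another factor with $a_2=0$ it is $O(1)\,ds^2$. If $a_2\ne0$, then $t^a$ tends to $0$ or $\infty$ and $a\cdot du=O(1/s)\,ds$, so the contribution is $o(s^{-2})\,ds^2$. Thus (5.2) forces $k_g=l_g$. This contradiction proves (5.1).

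Now apply (3.1) to $g$. It gives $k_g\,\partial_2^2\phi^*=l_g\,\partial_2^2\psi^*$ on $t_1=c$. Compare the double poles at each nonzero value of $t_2$ and add the resulting equations. We obtain

$$\sum_{h\ne g}(k_gk_h-l_gl_h)\,\mu_h=0.\tag{5.3}$$

For each factor $h$ of $\phi$ or $\psi$, put $\lambda_h=k_h/l_h\in[0,\infty]$. Choose $g$ so that $\max(\lambda_g,1/\lambda_g)$ is as large as possible. Then $g$ is a factor of $\delta$, and by symmetry we may assume that $\lambda=\lambda_g>1$. With this choice every term of (5.3) is nonnegative. By (5.1),

$$k_gk_h=l_gl_h\qquad\text{whenever }V(h)\ne V(g).$$

Since $V(\phi)=\mathbb C^2$, some such $h$ has $k_h>0$. Therefore $\lambda$ is finite, and every factor $h$ with $V(h)\ne V(g)$ has $\lambda_h=1/\lambda$.

Fix one such $h$. Its ratio is also extreme, so we can repeat the argument with $h$ in place of $g$ and with $\phi,\psi$ interchanged. Every factor whose space differs from $V(h)$ then has ratio $\lambda$. Since $\lambda\ne1/\lambda$, each factor either has space $V(g)$ and ratio $\lambda$, or has space $V(h)$ and ratio $1/\lambda$. These two lines span $\mathbb C^2$, so Lemma 1 shows that $\phi$ and $\psi$ are equivalent.

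## 6. Examples.

We first show that Theorem 11 holds in no higher dimension. The determinant calculation is the one underlying Calabi's construction of metrics on line bundles [3].

THEOREM 12. *For every arrangement of the rows with $n\ge3$, there are $(n-1)!$ pairwise inequivalent admissible polynomials with the same row degrees and the same Jacobian determinant.*

*Proof.* For $i<n$, let $h_i$ be a polynomial in $t_i$ with positive coefficients and at least two terms. For a permutation $c=(c_1,\dots,c_{n-1})$ of $0,1,\dots,n-2$, set

$$G=t_nh_1\cdots h_{n-1},\qquad p_c=(1+G)\,h_1^{c_1}\cdots h_{n-1}^{c_{n-1}}.$$

Put $\sigma=G/(1+G)$ and $\omega=\nabla\log G$. Then

$$H(\log p_c)=\sigma(1-\sigma)\,\omega\omega^T+\sum_{i<n}(\sigma+c_i)\,(\partial_i^2\log h_i)\,e_ie_i^T.$$

The last coordinate of $\omega$ is 1, so

$$M(\log p_c)=\sigma(1-\sigma)\prod_{i<n}(\sigma+c_i)\prod_{i<n}\partial_i^2\log h_i .$$

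This is nonzero and does not depend on the permutation. Homogenize all the $p_c$ to the same sufficiently large row degrees. By (1.2), the resulting polynomials are admissible and have equal Jacobian determinants.

Now $1+G$ is a prime with $V(1+G)=\mathbb C^n$, and it occurs exactly once in each $p_c$. By Lemma 1, an equivalence between two of them has $B=I$, so all their multiplicities agree. Hence distinct permutations give inequivalent polynomials.

For instance, take one row of four variables and let

$$F=x_4^3+x_3(x_1+x_4)(2x_2+x_4).$$

The quartics $(x_1+x_4)F$ and $(2x_2+x_4)F$ are inequivalent, but their growth transformations have the same Jacobian determinant at every point.

For $n\ge3$ we do not know whether $(n-1)!$ is the largest possible number of classes, or whether there is a bound depending on $n$ alone.

Finally we show that row homogeneity is needed. Take the two rows $(x_1,x_3)$ and $(x_2,x_4)$. For a real number $a\ge3$, put

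$$\begin{aligned}
A&=4x_4^2+11x_2x_4+6x_2^2,\\
B&=a\,(x_4^2+3x_2x_4+2x_2^2),\\
C&=(2a+7)(3x_4^2+4x_2x_4+x_2^2)-2A.
\end{aligned}$$

All three have positive coefficients. For a large integer $N$, so does

$$P_a=x_1\Big(A+\frac{(x_1+x_3)^N-1}{N}\,B+\frac{(x_2+x_4)^N-1}{N}\,C\Big).$$

On $D$ we have

$$A=(4-x_2)(1+x_2),\qquad B=a(1+x_2),\qquad 2A+C=(2a+7)(3-2x_2),$$

and $\partial A/\partial x_2-\partial A/\partial x_4=3-2x_2$. Hence (1.1) gives

$$y_1=\frac{A+x_1B}{A+B}=\frac{4-x_2+ax_1}{4-x_2+a},\qquad y_2=x_2+\frac{x_2(1-x_2)}{2a+7}.$$

The Jacobian matrix is triangular, and

$$\det J=\frac{a}{4+a-x_2}\cdot\frac{2a+8-2x_2}{2a+7}=\frac{2a}{2a+7}.$$

These transformations all have constant Jacobian determinant, and none is affine. No two differ by an affine map, since the only pole is at $x_2=4+a$. Thus Corollary 8 and Theorems 10 and 11 all fail without row homogeneity.
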